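# TilePD: Tight Bounds for Joint Partial Dependence Plots of Tree Ensemble Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Joint Partial Dependence Plot (Joint-PDP) averages a model's prediction over $n$ background rows while two features run over a grid. The fast algorithms for this task handle each tree separately. They therefore cannot plot the probabilities of a boosted classifier, which applies a nonlinear link function to the sum of its trees. For an ensemble with $N$ splits, evaluating the full plots directly costs about $N^2$ operations per row.

We introduce TilePD. On trees of depth $D$ with bounded scores, it computes the full Joint-PDPs of all feature pairs at a cost of $N^{3/2+\delta}D^{1/2}$ per row, for any $\delta>0$. The remaining cost is polynomial in $N$, and the dependence on the accuracy is polylogarithmic.

Under the 3-uniform hyperclique hypothesis, this cost is optimal at every depth from 3 to $N$, whatever polynomial overhead is allowed. At bounded depth we classify all analytic links: the cost per row is almost linear for polynomials of degree at most two, and has exponent exactly $3/2$ for every other link. We also give bounds for sampled plots, class labels and plots of higher order.

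## 1 Introduction

Partial dependence [Friedman, 2001] is a standard way to inspect a tree ensemble. For the raw score of the ensemble, it can now be computed in one cheap pass over the data. Users of a classifier, however, often want to see probabilities. This paper determines what that requirement costs.

> **Notations.** $n$: background rows; $N$: splits in the whole ensemble; $D$: maximum depth; $G$: plotted values, summed over all features; $\sigma$: link function; $\varepsilon$: additive error.

### 1.1 Joint-PDP of a Classifier

Let $M$ be a sum of decision trees with splits of the form $x[a]<\theta$. The model predicts $\sigma(M(x))$. Binary classifiers use $\sigma(z)=1/(1+e^{-z})$, and Poisson models use $\sigma(z)=e^z$.

An *item* is a feature together with a value to be plotted for it.

**Definition 1 (Joint-PDP).** Let $i,j$ be items of different features, and let $b^{i,j}$ be the row $b$ with both features overwritten by the items' values. For a dataset $B$ with $n$ rows,

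$$\mathit{PDV}_\sigma(i,j)=\frac1n\sum_{b\in B}\sigma\big(M(b^{i,j})\big).\tag{1}$$

The *Joint-PDP task* receives $M$, $B$ and $G$ items, and returns all these values within error $\varepsilon$.

The *Full Joint-PDP task* takes one item from each interval into which the thresholds cut a feature's range, and so misses no behavior of the model. We discard unused features and assume that every tree has a split. There are then at most $2N$ leaves, and the full task has $G\le 2N$.

### 1.2 Existing Algorithms

FastPD [Liu et al., 2024] and Woodelf++ [Wettenstein et al., 2026] treat the link $\sigma(z)=z$. The latter work introduced full plots. Its Joint-PDP algorithm has a cost per background row that is linear in the size of the ensemble, and its other costs do not depend on $n$.

Both methods exchange the sum over rows with the sum over trees, which a nonlinear link prevents. The Woodelf++ experiments concern fraud and intrusion detection, but they use regression models.

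On the probability scale, scikit-learn evaluates Formula 1 by brute force. TreeSweeper [2026] gives a fast algorithm for the one-feature plots of a classifier. For joint plots, we know of no earlier worst-case bound that improves polynomially on $nG^2$, and of no lower bound.

### 1.3 Contributions

1. **A subquadratic algorithm.** TilePD costs about $ND+G\sqrt{ND}$ per row (Theorem 4). It rests on one partition of the plots into tiles, on each of which the score is additive for every background row.
2. **A matching lower bound.** Under a standard hypothesis, the joint dependence on $N$, $D$ and $G$ is optimal (Theorem 7). In particular, the linear cost of Woodelf++ cannot be extended to classifiers.
3. **A dichotomy for links.** At bounded depth, the only analytic links with almost linear cost are polynomials of degree at most two (Proposition 5 and Theorem 7).
4. **Higher orders.** We improve on direct evaluation at every order, and show that the exponent must grow linearly with the order (Theorem 9).

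| Task | Direct evaluation | TilePD | Lower bound |
|---|---|---|---|
| Full Joint-PDP, all pairs | $N^2$ | $N^{3/2}D^{1/2}$ | $N^{3/2}D^{1/2}$ |
| Joint-PDP, $\sqrt{ND}\le G\le N$ | $G^2$ | $G\sqrt{ND}$ | $G\sqrt{ND}$ |
| One full plot of two features | $N^2$ | $N^{3/2}$ | $N^{3/2}$ |
| One full plot of $s$ features | $N^s$ | $N^{s-\lfloor s^2/4\rfloor/s}$ | $N^{(s+1)/2}$ |

*Table 1: Cost per background row for the logistic link and $D\ge3$, up to factors $N^{\delta}$. The lower bounds assume Hypothesis 1.*

Several ingredients come from elsewhere. Partitioning space so that each box depends on one coordinate per cell is due to Overmars and Yap [1991]. Separating variables by a polynomial expansion is the idea behind multipole methods [Greengard and Rokhlin, 1987]. Writing one part of a hyperclique into several coordinates comes from lower bounds for Klee's measure problem [Künnemann, 2022; Gorbachev and Künnemann, 2023].

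## 2 Preliminaries

### 2.1 Links and Costs

**Definition 2 (Admissible link).** A link $\sigma:[-R,R]\to\mathbb R$ is *admissible* if it is analytic on a neighborhood of $[-R,R]$ and can be evaluated to $t$ bits in time polynomial in $t$.

The link is fixed, and all scores in Formula 1 are promised to lie in $[-R,R]$. We work on a word RAM with inputs in binary fixed-point notation. The notation $\tilde O$ hides factors polynomial in $\log(nNG/\varepsilon)$ and in the bit length of the input numbers.

**Definition 3 (Row exponent).** The *row exponent* of a task is the infimum of all $\gamma$ for which it can be solved in time $\tilde O(nN^\gamma+N^C)$ with some constant $C$.

We use the following approximation theorem [Trefethen, 2013, Theorem 8.2]. Suppose a function is analytic and bounded by $K$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$. Then its Chebyshev interpolant of degree $p$ has error at most $4K\rho^{-p}/(\rho-1)$ on $[-1,1]$.

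Hence an admissible link is within $\varepsilon/2$ of a polynomial of degree $O(\log(1/\varepsilon))$. Its coefficients can be computed in time $\tilde O(1)$ and rounded to $\tilde O(1)$ bits.

The logistic function is bounded by 1 on the strip $|\mathrm{Im}\,z|\le\pi/2$. Taking $\rho=1+1/R$ gives degree $O(R\log(R/\varepsilon))$ for $R\ge1$. For this link, our upper bounds therefore also hold when $R$ is polylogarithmic.

### 2.2 Matrix Multiplication

Let $\omega$ be the exponent of square matrix multiplication. Let $\omega(1,\kappa,1)$ be the exponent of multiplying an $m\times m^\kappa$ matrix by an $m^\kappa\times m$ matrix. Lotti and Romani [1983] proved that $\omega(1,\kappa,1)-\kappa\to1$ as $\kappa\to\infty$.

Cutting the inner dimension into pieces gives two bounds on the cost of multiplying an $m\times n$ matrix by an $n\times m$ matrix:

$$O(nm^{1+\delta}+m^{C})\qquad\text{and}\qquad O(nm^{\omega'-1}+m^{\omega'}).\tag{2}$$

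The first holds for every $\delta>0$ and some $C=C(\delta)\ge2$. The second holds for every $\omega'\in(\omega,3]$. The algorithms recurse on a fixed identity with rational coefficients, so exact computation adds only logarithmically many bits to the entries.

### 2.3 Hypercliques

In a 3-uniform hypergraph with $k$ parts, a *hyperclique* is a choice of one vertex from each part such that every three chosen vertices form an edge.

**Hypothesis 1** [Lincoln et al., 2018]. For every $k\ge4$ and $\eta>0$, no randomized algorithm detects a hyperclique in time $O(n^{k-\eta})$, where $n$ is the size of each part.

Refuting it would give a $(2-\eta')^v$-time algorithm for Max-3-SAT on $v$ variables, for some $\eta'>0$. Only our lower bounds use the hypothesis.

## 3 Efficient Joint-PDP with TilePD

We place all items on one axis. Sort the items of each feature by value, and repeat the last one until their number is a power of two. Call this list the feature's *block*. Concatenate the blocks in order of non-increasing length. Then append one-item blocks of new, unused features until the total length $G'<4G$ is a power of two.

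Every block starts at a multiple of its length. Hence each dyadic interval either lies inside one block or is a union of several blocks.

Write $M_b(i,j)=M(b^{i,j})$. All the plots are now parts of a single $G'\times G'$ array. Entries whose items share a feature are ignored, and so are the outputs for padding items.

**The simple approach.** For a single row, the scores have a short description.

**Lemma 1.** Given a row $b$, any $Q$ entries of $M_b$ can be computed in time $\tilde O(ND+G+Q)$.

The proof is in Appendix A.1. Evaluating every entry and applying $\sigma$ gives time $\tilde O(n(ND+G^2))$.

**The efficient approach.** Consider a leaf with the conditions *age* $<50$ and *pressure* $<100$. On a rectangle that does not surround the point $(50,100)$, its indicator depends on at most one of the two features. Other features decide whether the leaf contributes for a given row, but they never move this point. We can therefore choose rectangles that work for all rows.

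A split on feature $a$ is *active* on a dyadic interval $I$ in either of two cases:

- $I$ is a union of several blocks, including the block of $a$.
- $I$ lies inside the block of $a$, and the split sends two values of $I$ to different children.

**Definition 4 (Tiles).** Let $I,J$ be dyadic intervals of equal length. The square $I\times J$ is:

- *void* if $I$ and $J$ lie inside the same block;
- *clean* if they share no feature, and no root-to-leaf path contains both a split active on $I$ and a split active on $J$;
- *dirty* otherwise.

Start from the whole array and repeatedly divide each dirty square into four. The resulting clean squares are the *tiles*.

No split is active on a single item, so the process ends. The tiles cover every required entry exactly once.

**Lemma 2.** Let $I\times J$ be a tile with first items $i_0,j_0$. For every row $b$ and every $(i,j)\in I\times J$,

$$M_b(i,j)=u_b(i)+v_b(j),$$

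where $u_b(i)=M_b(i,j_0)$ and $v_b(j)=M_b(i_0,j)-M_b(i_0,j_0)$.

*Proof.* Consider the outcome of a split on $b^{i,j}$. If its feature occurs in neither interval, the outcome is constant on the tile. If its feature occurs in $I$, it does not occur in $J$, so the outcome is independent of $j$. It is also independent of $i$ unless the split is active on $I$. The same holds with the intervals exchanged.

Since the tile is clean, the indicator of each leaf depends only on $i$ or only on $j$. Summing over the leaves shows that $M_b$ is a function of $i$ plus a function of $j$. Every such function satisfies the stated identity. ∎

**Lemma 3.** Let $m(\tau)$ be the side of tile $\tau$. For every $e\in[1,2]$,

$$\sum_\tau m(\tau)^e=O\big(G^e(ND)^{1-e/2}\log G\big).$$

The tiles can be found in time $\tilde O(ND+G)$.

The proof is in Appendix A.2. The case $e=1$ shows that the tile borders, which determine all the scores of a row, contain only $\tilde O(G\sqrt{ND})$ entries.

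It remains to apply the link without expanding the tiles row by row. Let $P$ be a polynomial of degree $p$ that approximates $\sigma$. On a tile, define matrices whose inner index ranges over $b\in B$ and $0\le t\le p$:

$$U[i,(b,t)]=u_b(i)^t,\qquad V[(b,t),j]=\frac{P^{(t)}(v_b(j))}{t!}.\tag{3}$$

Taylor's formula is exact for polynomials. Together with Lemma 2, it gives

$$(UV)[i,j]=\sum_{b\in B}P\big(M_b(i,j)\big).\tag{4}$$

**Algorithm 1: TilePD**

1. Arrange the items and compute the tiles.
2. Compute $P$ with $|P-\sigma|\le\varepsilon/2$ on $[-R,R]$.
3. For each row $b$, use Lemma 1 once to obtain $u_b$ and $v_b$ on all tiles.
4. For each tile, build $U,V$ by Formula 3 and return $UV/n$, rounded within $\varepsilon/2$.

Formula 4 proves correctness.

**Complexity.** Appendix A.3 proves the following bounds.

**Theorem 4.** For every admissible link and every $\delta>0$, there is a constant $C$ such that TilePD solves the Joint-PDP task deterministically in time

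$$\tilde O\Big(n\big(ND+G^{1+\delta}\sqrt{ND}\big)+G^C\Big).$$

For every $\omega'\in(\omega,3]$, it can also be run in time

$$\tilde O\Big(n\big(ND+G^{\omega'-1}(ND)^{(3-\omega')/2}\big)+G^{\omega'}\Big).$$

For full plots, the first bound is $\tilde O(nN^{3/2+\delta}D^{1/2}+N^C)$.

The second bound also helps when $n$ is comparable to $N$. With $\omega<2.372$ [Alman et al., 2025], it is $\tilde O(nN^{1.686}D^{0.314}+N^{2.372})$. The announced bound $\omega\le9/4$ [OpenAI, 2026] lowers the exponent $1.686$ to any number above $13/8$.

## 4 Other Links with TilePD

**Quadratic links.** For these links, second moments suffice.

**Proposition 5.** If $\sigma$ is a polynomial of degree at most two, Full Joint-PDP at bounded depth has row exponent at most 1.

*Proof.* For a leaf $\ell$, let $X_\ell(b)$ be the set of features on which $b$ violates a condition of the leaf's path. Define a binary vector $y_b$ with one coordinate for each leaf $\ell$ and each set $X$ of at most two of its path features. This coordinate indicates whether $X_\ell(b)=X$. There are $O(ND^2)$ coordinates.

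The row $b^{i,j}$ reaches $\ell$ exactly when both new values obey the path and $X_\ell(b)$ is contained in the two overwritten features. So $M_b(i,j)$ is linear in $y_b$, with coefficients independent of $b$.

All values in Formula 1 can therefore be computed in polynomial time from $\sum_b y_b$ and $\sum_b y_by_b^{\mathsf T}$. The first bound of Formula 2 gives these sums in time $\tilde O(nN^{1+\delta}+N^C)$. ∎

**Class labels.** The link $\sigma(z)=\mathbf 1[z>0]$ plots the fraction of rows that are classified as positive. It is not analytic, but we can apply the dominance product of Matoušek [1991] on each tile.

**Proposition 6.** For this link, with no bound on the scores, Full Joint-PDP can be solved exactly in time $\tilde O(nN^{7/4+\delta}D^{1/4}+N^C)$, for every $\delta>0$ and some $C$.

*Proof.* On a tile of side $m$, sort the $2m$ numbers $u_b(i)$ and $-v_b(j)$, placing the former first in a tie. Then $M_b(i,j)>0$ exactly when $j$ precedes $i$.

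Divide the order into $O(\sqrt m)$ buckets of size $O(\sqrt m)$. Count the $O(m^{3/2})$ pairs within buckets directly. For the other pairs, let $U[i,(b,t)]$ indicate that $i$ lies in bucket $t$, and let $V[(b,t),j]$ indicate that $j$ lies in an earlier bucket. The product $UV$ counts these pairs.

By Formula 2, the tile costs $\tilde O(nm^{3/2+\delta}+m^C)$. We may assume $\delta\le1/2$ and apply Lemma 3 with $e=3/2+\delta$. The borders cost $\tilde O(nN^{3/2}D^{1/2})$, which is within the bound because $D\le N$. ∎

## 5 Optimality of TilePD

**Theorem 7.** Assume Hypothesis 1, and let $\sigma$ be admissible.

**(a)** If $\sigma$ is not a polynomial of degree at most two, Full Joint-PDP has row exponent exactly $3/2$ at every fixed depth $D\ge3$. The lower bound holds for a single plot.

**(b)** Suppose that $\sigma$ is not a polynomial. Let $0\le\alpha\le1$ and $(1+\alpha)/2\le\beta\le1$. With depth at most $3N^\alpha$ and at most $N^\beta$ items, Joint-PDP has row exponent exactly

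$$\beta+\frac{1+\alpha}{2}.$$

Under the same depth bound, Full Joint-PDP has row exponent exactly $(3+\alpha)/2$.

Theorem 4 gives the upper bounds. Appendix B proves the lower bounds.

To see where $3/2$ comes from, take three sets of $w$ vertices. Represent a triple $(x,z,x')$ by the plot position $(xw+z,\ x'w+z)$. Among these positions, fixing any two of the three vertices amounts to selecting a rectangle. Thus $O(w^2)$ splits can test whether a background row forms an edge with each pair. The link combines the three tests, and one plot searches $w^3$ triples per row.

Fast matrix multiplication is also unavoidable, with no hypothesis needed.

**Proposition 8.** If $\sigma$ is admissible and not affine, the Boolean product of a $w\times n$ matrix and an $n\times w$ matrix can be read from four Joint-PDPs, each with $n$ rows and $O(w)$ splits.

The proof is in Appendix B.3.

## 6 Higher-Order Plots with TilePD

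A plot of order $s$ overwrites $s$ features in Formula 1.

**Theorem 9.** Fix $s\ge2$ and an admissible link. At any depth, one full plot of order $s$ has row exponent at most $s-\lfloor s^2/4\rfloor/s$. If the link is not a polynomial and Hypothesis 1 holds, the row exponent is at least $(s+1)/2$, even at depth 3.

*Proof.* The lower bound is proved in Appendix B.3.

For the upper bound, each leaf defines a box in the $s$ plotted features. A row's score is the weighted sum of those boxes whose other conditions the row satisfies. Each axis has at most $N+1$ values, and at most $4N$ box endpoints between them.

Put $s_1=\lfloor s/2\rfloor$, $s_2=\lceil s/2\rceil$, $x=N^{s_2/s}$ and $y=N^{s_1/s}$, so that $xy=N$. We partition the plot in two steps.

1. Cut each of the first $s_1$ axes after every $\lceil x\rceil$-th value and at every $\lceil x\rceil$-th endpoint. This gives $O(y)$ intervals per axis, each with $O(x)$ values and $O(x)$ interior endpoints.
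2. For each resulting cell, take the $O(x)$ boxes that have an endpoint inside one of its intervals. Cut each remaining axis at the endpoints of these boxes and after every $\lceil y\rceil$-th value. This gives $O(x)$ intervals per axis, each with $O(y)$ values.

On each resulting tile, a box taken in step 2 is constant in the last $s_2$ coordinates. Every other box is constant in the first $s_1$. The score is therefore additive between the two groups of coordinates.

Each group takes $O(m)$ joint values on a tile, where $m=x^{s_1}=y^{s_2}=N^{s_1s_2/s}$. There are $O(y^{s_1}x^{s_2})=O(N^s/m^2)$ tiles.

A box is a signed sum of $2^s$ orthants. A range tree therefore evaluates a row's score at any point in time $\tilde O(1)$, after $\tilde O(N)$ preprocessing. Evaluate the $O(m)$ border entries of each tile, and apply Formulas 2–4. The total time is $\tilde O(nN^sm^{\delta-1}+N^{O(1)})$. ∎

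## 7 Conclusion

Under the hyperclique hypothesis, moving from scores to probabilities raises the cost of full Joint-PDPs from about $N$ to $N^{3/2}D^{1/2}$ per background row. TilePD attains this cost because the score is additive on tiles that are shared by all rows.

These are worst-case results for high accuracy. The lower bounds use an error of order $1/n$, and a coarse plot can be obtained more cheaply by sampling rows. The optimal exponent relies on matrix multiplication algorithms that are impractical today, and we make no empirical claims. The exact exponents for class labels and for orders $s\ge3$ remain open.

## A Complexity Analysis

### A.1 Evaluating One Row

*Proof of Lemma 1.* Fix a leaf $\ell$ of depth $D_\ell$. Let $C_\ell$ be the set of items whose value obeys all conditions that the path places on the item's feature. Its complement has at most two intervals in the block of each path feature. Thus $C_\ell$ is a union of at most $2D_\ell+1$ intervals. Its part $C_{\ell,a}$ in the block of feature $a$ is one interval, possibly empty.

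Let $X$ be the set of features on which $b$ violates the path. Among pairs $(i,j)$ with different features, those for which $b^{i,j}$ reaches $\ell$ are as follows.

| Violated features | Pairs reaching $\ell$ | Rectangles |
|---|---|---|
| three or more | none | 0 |
| $X=\{a,a'\}$ | $C_{\ell,a}\times C_{\ell,a'}$ and its transpose | at most 2 |
| $X=\{a\}$ | $C_{\ell,a}\times C_\ell$ and its transpose | $O(D_\ell)$ |
| $X=\emptyset$ | $C_\ell\times C_\ell$ | $O(D_\ell^2)$ |

In the third case, the two sets overlap only on ignored entries. The last case occurs for exactly one leaf per tree, and the depths of these leaves sum to at most $N$. Hence $M_b$ is a weighted sum of $O(ND)$ rectangles, which can be listed in time $\tilde O(ND)$.

Sweep the first coordinate, keeping the current rectangles in a segment tree over the second. Each rectangle causes two range additions, and each requested entry causes one point query. Each operation takes $O(\log G)$ steps. ∎

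### A.2 The Size of the Tiles

*Proof of Lemma 3.* Fix a side length $m$. We claim that a split is active on at most one dyadic interval of length $m$. If its feature's block is shorter than $m$, the block lies in a single such interval. Otherwise the block is divided into such intervals. Its values are sorted, so at most one of them straddles the threshold.

Two different intervals of length $m$ that share a feature both lie inside its block, and so form a void square. A dirty square therefore either has $I=J$ or is determined by an ordered pair of splits on a common path. Each split has fewer than $D$ ancestors, so there are at most $2ND$ such pairs. Thus at most $2ND+G'/m$ squares of side $m$ are dirty.

Every tile is a child of a dirty square, and the tiles are disjoint. The number $t_m$ of tiles of side $m$ therefore satisfies

$$t_m\le\min\{(G'/m)^2,\ 8ND+2G'/m\}.$$

Using $\min\{x,y\}\le x^{e/2}y^{1-e/2}$, we obtain

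$$t_mm^e\le\min\{G'^2m^{e-2},\ 8NDm^e\}+2G'm^{e-1}\le G'^e(8ND)^{1-e/2}+2G'^e.$$

Summing over the $O(\log G)$ side lengths proves the bound.

To build the tiles, find each split's active interval at each length by binary search. Then list the dirty squares from the pairs of splits and the diagonal. The subdivision visits $O((ND+G)\log G)$ squares. ∎

### A.3 The TilePD Algorithm

*Proof of Theorem 4.* We may assume $\delta\le1$. Lines 1 and 2 take time $\tilde O(ND+G)$. By Lemma 1 and Lemma 3 with $e=1$, line 3 takes time

$$\tilde O\big(n(ND+G\sqrt{ND})\big).\tag{5}$$

Since $p=\tilde O(1)$, this also covers building the matrices. After scaling by a power of two, their entries are integers of $\tilde O(1)$ bits, and we multiply them exactly.

By the first bound of Formula 2, a tile of side $m$ costs $\tilde O(nm^{1+\delta}+m^C)$. Lemma 3 with $e=1+\delta$ bounds the sum of the first terms by $\tilde O(nG^{1+\delta}\sqrt{ND})$. The tiles are disjoint, so $\sum_\tau m(\tau)^2\le G'^2$ and the second terms sum to at most $G'^C$.

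For the second claim, use the other bound of Formula 2 and take $e=\omega'-1$. Formula 5 is absorbed. Indeed, $G\sqrt{ND}\le ND$ when $G\le\sqrt{ND}$, and $G\sqrt{ND}\le G^{\omega'-1}(ND)^{(3-\omega')/2}$ otherwise. ∎

## B The Lower Bounds

### B.1 From Hypercliques to Plots

Suppose that $\sigma$ is not a polynomial of degree less than $r$. Then $\sigma^{(r)}(z_0)\ne0$ at some dyadic rational $z_0\in(-R,R)$. For a sufficiently small dyadic rational $\eta>0$, we have $z_0+r\eta<R$ and

$$\Delta=\sum_{t=0}^r(-1)^{r-t}\binom rt\sigma(z_0+t\eta)\ne0,$$

because $\Delta/\eta^r\to\sigma^{(r)}(z_0)$ as $\eta\to0$. For all bits $\chi_1,\dots,\chi_r$,

$$\sum_{S\subseteq\{1,\dots,r\}}(-1)^{r-|S|}\,\sigma\Big(z_0+\eta\sum_{t\in S}\chi_t\Big)=\Delta\prod_{t=1}^r\chi_t.\tag{6}$$

If some bit is zero, the terms cancel in pairs. Otherwise this is the definition of $\Delta$.

Now fix $h\ge3$. Consider a 3-uniform hypergraph with one part $B$ of size $n$ and $h$ further parts, each identified with $\{0,\dots,w-1\}$. Each $b\in B$ becomes a row with two kinds of features:

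- The *edge feature* $E_{c,c'}^{t,t'}$ is 1 if $b$ forms an edge with vertex $t$ of part $c$ and vertex $t'$ of part $c'$. It is 0 otherwise. There are $O(w^2)$ such features.
- The *position features* equal $-1$ in every row.

An *encoding* assigns to each tuple $y\in\{0,\dots,w-1\}^h$ a plot entry that overwrites only position features. We write $b^y$ for the overwritten row. The encoding also assigns to each pair $c<c'$ an ensemble $\chi_{c,c'}$ with two properties:

- **(E1)** $\chi_{c,c'}(b^y)=E_{c,c'}^{y_c,y_{c'}}(b)$ for all $b$ and $y$.
- **(E2)** $\chi_{c,c'}$ is 0 or 1 at every point that the plotting task evaluates.

Put $r=\binom h2$. For a set $S$ of pairs, let

$$M_S=z_0+\eta\sum_{(c,c')\in S}\chi_{c,c'}.$$

We keep the unused trees with zero leaf values, and add $z_0$ to all leaves of one tree. By (E2), the scores of $M_S$ lie in $[-R,R]$.

**Lemma 10.** Suppose that $\sigma$ is not a polynomial of degree less than $\binom h2$. Suppose also that an encoding with $O(w^{h-1})$ features can be built in time polynomial in $w$. If the plots of the models $M_S$ can be computed in time $\tilde O(nw^{h-\zeta}+w^{O(1)})$ for some $\zeta>0$, then Hypothesis 1 is false.

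*Proof.* We may assume $\zeta\le1$. Compute the plots of all $2^r$ models with error at most $|\Delta|/(2^{r+2}n)$. For a randomized algorithm, take entrywise medians of $O(\log n)$ runs.

Let $K(y)$ count the rows that form an edge with every pair of vertices of $y$. By (E1) and Formula 6, the alternating sum of the computed values at $y$ is within $|\Delta|/(4n)$ of $\Delta K(y)/n$. This determines whether $K(y)>0$. A hyperclique exists exactly when $K(y)>0$ for some $y$ whose own triples are all edges. We can therefore detect one in time $\tilde O(nw^{h-\zeta}+w^{O(1)})$, including the construction of the rows.

Now take a hypergraph with $h+1$ parts of size $n$. Set $w=\lceil n^\mu\rceil$, where $\mu>0$ is small enough that the term $w^{O(1)}$ is $O(n)$. Divide $h$ of the parts into groups of size $w$, padding with isolated vertices. Run the procedure for all $O((n/w)^h)$ choices of groups. The total time is $\tilde O(n^{h+1-\mu\zeta})$, which refutes the hypothesis for $k=h+1$. ∎

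### B.2 The Joint-PDP Encoding

**Positions.** Fix integers $d\ge0$ and $p\ge q\ge0$, and let $h=2d+2p+q$. Divide a tuple into five groups,

$$y=(a,x,z,x',a'),$$

with $d,p,q,p,d$ digits respectively. Read each group as an integer in base $w$, and put $Q=w^q$.

There are $w^d$ left position features $\lambda_a$ and $w^d$ right position features $\rho_{a'}$. The tuple $y$ overwrites

$$\lambda_a\leftarrow xQ+z,\qquad \rho_{a'}\leftarrow x'Q+z.$$

This requires $2w^{d+p+q}$ items.

**Gadgets.** Take nonempty index sets $A,A'$, half-open intervals $I,I'\subseteq[0,w^{p+q})$, and an edge feature $E$. The corresponding *gadget* is

$$\mathbf 1\Big[\max_{a\in A}\lambda_a\in I\Big]\cdot\mathbf 1\Big[\max_{a'\in A'}\rho_{a'}\in I'\Big]\cdot\mathbf 1[E\ge1].$$

For $I=[l,u)$, the first factor equals

$$\prod_{a\in A}\mathbf 1[\lambda_a<u]-\prod_{a\in A}\mathbf 1[\lambda_a<l].$$

The second factor has the same form. A gadget is thus a signed sum of four conjunctions, each with at most $2w^d+1$ conditions. A conjunction is computed by a tree with one split per condition.

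**The ensembles.** Fix digit positions $c<c'$. At least one of the groups $x,z,x'$ contains neither position. Omit one such group. Let $Z$ consist of the positions of the other two groups, together with $c$ and $c'$. Then $|Z|\le2p+2$, and $|Z|\le2p$ when $d=0$.

The ensemble $\chi_{c,c'}$ has one gadget for each assignment $\tau$ of digits to $Z$. Its sets $A,A'$ contain the indices that agree with $\tau$, and its edge feature is $E_{c,c'}^{\tau_c,\tau_{c'}}$. Its intervals use the values assigned by $\tau$:

| Omitted group | $I$ | $I'$ |
|---|---|---|
| $z$ | $[xQ,\ xQ+Q)$ | $[x'Q,\ x'Q+Q)$ |
| $x'$ | $[xQ+z,\ xQ+z+1)$ | $[0,\ w^{p+q})$ |
| $x$ | $[0,\ w^{p+q})$ | $[x'Q+z,\ x'Q+z+1)$ |

**Correctness.** Suppose that $\lambda_a$ and $\rho_{a'}$ are overwritten by arbitrary values $v,v'$. All other position features remain $-1$. The first two factors of a gadget are then both 1 exactly when

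$$a\in A,\quad v\in I,\quad a'\in A',\quad v'\in I'.$$

These conditions determine $\tau$, so at most one gadget of $\chi_{c,c'}$ is nonzero. At $b^y$, they hold precisely for $\tau=y|_Z$. This proves (E1).

If any other pair of features is overwritten, then all left features or all right features remain $-1$, and every gadget vanishes. Thus (E2) holds on the full plots of all feature pairs.

**Size.** The encoding has depth at most $2w^d+1$ and $O(w^2+w^d)$ features. It has $O(w^{2p+d+2})$ splits in general, and $O(w^{2p})$ splits when $d=0$.

*Proof of Theorem 7(a).* Take $(d,p,q)=(0,1,1)$. Then $h=3$ and $\binom h2=3$, the depth is at most 3, and $N=O(w^2)$. All tuples lie in the plot of a single feature pair. A cost of $N^{3/2-\delta}$ per row would be $O(w^{3-2\delta})$, so Lemma 10 would refute Hypothesis 1. ∎

*Proof of Theorem 7(b).* Put $\gamma=\beta+(1+\alpha)/2$, so that $1\le\gamma\le2$. Suppose that a cost of $N^{\gamma-\delta}$ per row is achievable for some $0<\delta\le1$. Choose an integer $t\ge12/\delta$, and set

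$$d=\lfloor\alpha t\rfloor,\qquad p=\Big\lfloor\frac{1-\alpha}{2}\,t\Big\rfloor,\qquad q=\Big\lfloor\Big(\beta-\frac{1+\alpha}{2}\Big)t\Big\rfloor.$$

Then $0\le q\le p$, and

$$2p+d\le t,\qquad d+p+q\le\beta t,\qquad h\ge\gamma t-5\ge7.$$

For large $w$, the encoding has at most $w^{t+3}$ splits. Pad it with zero-valued stumps to exactly $N=w^{t+3}$ splits. Its depth is at most $3N^\alpha$, and it has at most $2w^{\beta t}\le N^\beta$ items. Since $d\le h/2$, it has $O(w^{h-1})$ features. Finally,

$$(t+3)(\gamma-\delta)\le\gamma t+6-\delta t\le h+11-\delta t\le h-1.$$

The cost per row is therefore at most $w^{h-1}$, and Lemma 10 refutes Hypothesis 1.

Full plots contain the value of Formula 1 for every choice of items. The case $\beta=1$ thus gives the claim for Full Joint-PDP. ∎

### B.3 The Remaining Reductions

*Proof of the lower bound in Theorem 9.* Let $h=s+1$, and write $y=(x_1,\dots,x_s,z)$ with one digit per entry. Overwrite the $t$-th of $s$ position features by $x_tw+z$.

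Fixing $(x_t,x_{t'})$ selects an interval of length $w$ in each of two features. Fixing $(x_t,z)$ selects an interval of length 1 in one feature. For each pair of digit positions, multiply these $w^2$ disjoint indicators by their edge features and add the results. This satisfies (E1) and (E2).

Writing each interval as a difference of two thresholds gives trees of depth at most 3, with $N=O(w^2)$ splits and $O(w^2)$ features. Lemma 10 rules out a cost of $N^{(s+1)/2-\delta}=O(w^{h-2\delta})$ per row. ∎

*Proof of Proposition 8.* Let $X$ and $Y$ be the matrices. Row $b$ stores column $b$ of $X$ and row $b$ of $Y$ as features. With two further features $\lambda,\rho$, define

$$\chi_1=\sum_i\mathbf 1[i\le\lambda<i+1]\,X_{ib},\qquad \chi_2=\sum_j\mathbf 1[j\le\rho<j+1]\,Y_{bj}.$$

These are $\{0,1\}$-valued ensembles with $O(w)$ splits. By Formula 6 with $r=2$, the alternating sum of four plots at $(\lambda,\rho)=(i,j)$ equals $\frac{\Delta}{n}\sum_bX_{ib}Y_{bj}$. An error of $|\Delta|/(16n)$ per plot suffices to decide whether this sum is zero. ∎
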